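\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}{\underline{p_+}}
\newcommand{\pn}{\overline{p_-}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm{i}}

\title{Randomized Smoothing Pays for What the Model Keeps:\\
Optimal $L_\infty$ Certificates for Selection and Attention}
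\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $L_\infty$ radius certified by Randomized Smoothing (RS) decays as $d^{-1/2}$ in the input dimension.
We remove this decay for models that focus on part of their input, with no assumption on their weights.
Suppose that a model scores all $n$ noisy patches of an image and adaptively keeps $k$ of them.
We prove that $d$ can be replaced by an explicit effective dimension $\deff\le 2d\frac kn\ln\frac{en}{k}$.
As $k$ grows, the optimal certificate is exactly the Gaussian formula of Cohen et al.\ with $\deff$ in place of $d$.
The polynomial decay also disappears when the selection follows $D$ layers of hard self-attention.
For fixed $D$, at most $\log n$ heads, $k\le\sqrt n$, and patches of size $s$, the optimal radius has order $\sigma/(\sqrt{sk}\,\log^{D+1/2}n)$.
Adapting the noise cannot achieve this.
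On a distractor task that selection certifies at radius $\Omega(1/\log n)$, every multi-step additive-noise scheme certified through the Gaussian privacy of its transcript is limited to $O(n^{-1/2})$ at bounded confidence.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Randomized Smoothing (RS) \citep{lecuyer,cohen} certifies a classifier without inspecting its weights, which is why it applies to large networks.
Against $L_\infty$ attacks its radius carries a factor $d^{-1/2}$.
Changing the noise distribution does not remove this factor \citep{blum,kumar,yang,wu}, and this has been read as evidence that RS cannot handle high-resolution images.

Labels often depend on a small region of an image, though the region differs from one image to the next.
\citet{ars} built Adaptive Randomized Smoothing (ARS) on this observation.
A first noisy view is used to choose a mask, and a second view measures the masked image more precisely.
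Their first step still releases the whole image, so the search for the relevant region pays for all $d$ coordinates.
This leaves open the question behind their design: \emph{can a smoothed model search the whole input, and be certified according to the size of the part that it uses?}

We show that it can, and we determine the cost of the search.
If a model adaptively keeps $k$ of $n$ noisy patches, each kept patch counts as at most $2\ln(en/k)$ patches and there is no other cost.
We find the exact effective dimension, and prove that the resulting certificate is asymptotically optimal, including its constant (\S\ref{sec:theory}).
The noise is that of ordinary RS.
The gain comes from accounting for what the model discards.

We then let the patches interact before they are selected (\S\ref{sec:deep}).
Each layer of hard self-attention costs one logarithmic factor in the radius, and this is necessary.
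It follows that RS certifies a network of bounded depth, with small patches and few attention heads, to within a polylogarithmic factor of its \emph{true} $L_\infty$ robustness.

Finally, we show that ARS does not reach these certificates with more steps, other linear measurements, or other additive noise (\S\ref{sec:benchmark}).

\section{Theory for Selection via Product Structure}
\label{sec:theory}

We review earlier work (\S\ref{sec:related}), reduce certification to a bound on slopes (\S\ref{sec:slopes}), and prove the main result (\S\ref{sec:selection}).

\subsection{Related Work: Randomized Smoothing, Private Selection, and Attention}
\label{sec:related}

{\bf Randomized Smoothing.}
A randomized classifier $\cM$ has class probabilities $p_y(X)=\mP(\cM(X)=y)$ and smoothed classifier $M_S(X)=\arg\max_y p_y(X)$.
Throughout, $y_+=M_S(X)$ and $p_{y_+}(X)\ge\pp\ge\pn\ge\max_{y\ne y_+}p_y(X)$.
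A radius $r$ is \emph{certified} if $M_S(X+v)=y_+$ whenever $\|v\|_\infty<r$.
We write $\Phi$ and $\varphi$ for the standard Gaussian CDF and density.
With noise $\cN(0,\sigma^2I_d)$ and an arbitrary base classifier, \citet{cohen} certify
\begin{equation}
\label{eq:cohen}
r=\frac{\sigma}{2\sqrt d}\big(\Phi^{-1}(\pp)-\Phi^{-1}(\pn)\big).
\end{equation}
Thresholding the mean pixel attains this bound, so an improvement needs more information about the classifier.
Earlier work uses a fixed low-dimensional projection \citep{pfrommer}, the locality of each output \citep{schuchardt}, or a second noise distribution together with a concentration assumption \citep{li}.
Deterministic methods constrain the weights or propagate bounds through them \citep{zhang,vertex}.
We restrict only how information is routed, and the routing may depend on the input.

{\bf Adaptive smoothing.}
A mechanism is $G_\mu$-DP \citep{dong} if its outputs on neighbouring inputs are at least as hard to tell apart as $\cN(0,1)$ and $\cN(\mu,1)$.
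ARS and its extension to guided diffusion \citep{adds} establish this property for the whole sequence of noisy views, and treat the classifier as post-processing.

{\bf Private selection.}
Releasing only the best of many private candidates is much cheaper than releasing them all \citep{liu,papernot}.
The work closest to \S\ref{sec:selection} is the target-charging technique of \citet{tct}, and our selectors follow their model of conditional release with revisions.
They show that the top $k$ of $n$ candidates, each $(\epsilon,\delta_0)$-DP, can be released with parameters $(O(\epsilon\sqrt{k\log(1/\delta)}),\,2^{-\Omega(k)}+\delta+n\delta_0)$.
For Gaussian candidates, large $k$, and fixed $\delta$, this already gives the order $\sqrt{k\log n}$.
To our knowledge it has not been applied to RS.
It does not identify the optimal certificate, and it gives no gain for self-attention, where each layer makes at least $n$ selections.
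Our proof uses the product structure of communication protocols, as in \citet{odonnell} and \citet{barnes}, and the characteristic function argument of \citet{mcleish}.

{\bf Attention and circuits.}
\citet{hahn} analyzed hard attention by random restrictions, \citet{hao} placed it in $\mathrm{AC}^0$, and \citet{barcelo} related sequential attention to decision tree rank.
Bounded-depth circuits have low sensitivity \citep{hastad,boppana,tal}, so polylogarithmic bounds for Boolean hard-attention networks with a fixed number of heads follow from earlier work.
In \S\ref{sec:deep} we use the same method, with the encoding argument of \citet{razborov}.
What we add is a certificate for real inputs and arbitrary hidden states, with the optimal exponents of $\log n$ and $k$.

\subsection{Randomized Smoothing from Slope Bounds}
\label{sec:slopes}

Fix patches $S_1,\dots,S_n\subseteq[d]$, each with at most $s$ coordinates.
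The \emph{tokens} of an input $X\in\mR^d$ are
\[
Y_j=X_{S_j}+\sigma Z_j,
\]
where the $Z_j$ are independent standard Gaussian vectors.
When the patches partition the image and $d=ns$, this is ordinary RS.
Patches may also overlap, in which case each has its own noise.
The label $\cM(X)$ is a function of the tokens and of an independent random seed.
All functions in this paper are measurable, and none is assumed continuous.

Let $\|v\|_\infty\le1$. Differentiating the Gaussian density gives
\begin{equation}
\label{eq:score}
\partial_vp_y(X)=\frac{\sqrt s}{\sigma}\,\mE\Big[\one\{\cM(X)=y\}\sum_{j=1}^n\rho_j\xi_j\Big].
\end{equation}
Here $\rho_j=\|v_{S_j}\|_2/\sqrt s\in[0,1]$, and $\xi_j$ is the component of $Z_j$ along $v_{S_j}$ (along any unit vector if $v_{S_j}=0$).
The $\xi_j$ are independent $\cN(0,1)$ variables.
As in \citet{salman}, a bound on this slope gives a certificate.

\begin{proposition}[Robustness from slopes]
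\label{prop:slope}
Let $I$ be continuous and positive on $(0,1)$, with $1/I$ integrable.
Suppose that $|\partial_vp_y(X)|\le\kappa I(p_y(X))$ for all $X$, $y$, and $\|v\|_\infty\le1$ with $0<p_y(X)<1$.
Then the radius $\frac1{2\kappa}\int_{\pn}^{\pp}dq/I(q)$ is certified.
\end{proposition}
\begin{proof}
Let $\Psi(p)=\int_0^pdq/I(q)$.
The laws of the tokens at different inputs have the same null sets, so each $p_y$ is constant or takes values in $(0,1)$.
Hence $\Psi\circ p_y$ is $\kappa$-Lipschitz for $L_\infty$.
For $y\ne y_+$, the difference $\Psi\circ p_{y_+}-\Psi\circ p_y$ is at least $\Psi(\pp)-\Psi(\pn)$ at $X$, so it is positive within the stated radius.
\end{proof}

\subsection{Smoothing with Adaptive Selection}
\label{sec:selection}

\begin{definition}[Selector]
A \emph{$k$-selector} performs a bounded, but arbitrarily large, number of tests.
Each test is chosen from the seed and the earlier answers.
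It names a token $j$ that has not been kept and a set $C$.
If $Y_j\in C$, the token is \emph{kept} and the answer is $Y_j$.
Otherwise the answer is ``no''.
At most $k\le n$ tokens are kept.
The label is any function of the seed and the answers.
\end{definition}

For example, any network may score the tokens one by one, and any other network may process the top $k$ jointly.
The model may also rescore all the tokens each time it keeps one (see the remarks below).

Let $\xi\sim\cN(0,1)$, let $t\ge0$ solve $\mP(|\xi|>t)=k/n$, and define
\begin{equation}
\label{eq:deff}
\nu=n\,\mE\big[\xi^2\one\{|\xi|>t\}\big]=k+2nt\varphi(t),\qquad \deff=s\nu .
\end{equation}

\begin{theorem}[\textbf{Main result: RS with selection}]
\label{thm:main}
We have $\deff\le2sk\ln(en/k)$, and the following hold.
\begin{enumerate}
\item[(i)] Every $k$-selector is certified at radius
\[
\frac{\sigma}{\sqrt{\deff}}\Big(\arcsin\sqrt{\pp}-\arcsin\sqrt{\pn}\Big).
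\]
\item[(ii)] There are numbers $\delta_k>0$, depending only on $k$ and tending to $0$, such that every $k$-selector is certified at radius
\[
\frac{\sigma}{2\sqrt{\deff}}\int_{\pn}^{\pp}\frac{dq}{\varphi(\Phi^{-1}(q))+\delta_k}.
\]
As $k\to\infty$ the integral tends to $\Phi^{-1}(\pp)-\Phi^{-1}(\pn)$.
\item[(iii)] This limit is optimal.
Fix $p\in(\frac12,1)$ and $b>\Phi^{-1}(p)$, and take disjoint patches of size $s$.
For all large $k$ and all $n\ge k$, some binary $k$-selector has $p_{y_+}(0)\ge p$, and its smoothed prediction changes within distance $b\sigma/\sqrt{\deff}$ of $0$.
\end{enumerate}
\end{theorem}

We first record some Gaussian estimates.
The ratio $(1-\Phi)/\varphi$ is decreasing, so
\begin{equation}
\label{eq:overshoot}
\mP\big(\xi^2>t^2+u\ \big|\ |\xi|>t\big)\le e^{-u/2}\qquad(t,u\ge0).
\end{equation}
Its case $t=0$ gives $\mP(|\xi|>a)\le e^{-a^2/2}$, so our threshold satisfies $t^2\le2\ln(n/k)$.
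Put $\beta=\mE(\xi^2-t^2)_+$.
Using \eqref{eq:overshoot} and $\varphi(t)\ge t(1-\Phi(t))$, we get
\begin{equation}
\label{eq:facts}
\nu=kt^2+n\beta,\qquad k(t^2+1)\le\nu\le k(t^2+2),\qquad n\,\mE(\xi^2-t^2)_+^2\le8k .
\end{equation}
This proves the bound on $\deff$.

The difficulty is that a ``no'' also carries information, and the number of such answers is unrestricted.
The next lemma charges all of them to the kept tokens.

\begin{lemma}[Cost of a search]
\label{lem:search}
Fix $X$, $v$, and a $k$-selector.
Let $\cF$ be generated by its seed and answers, and let $M_j=\mE[\xi_j\mid\cF]$. Then:
\begin{enumerate}
\item[(a)] $\mE\prod_{j\in J}M_j=0$ for every nonempty $J\subseteq[n]$;
\item[(b)] $\mE\sum_jM_j^2\le\nu$;
\item[(c)] $\mE\prod_j(1+\lambda M_j^2)\le(1-\lambda t^2)^{-k}e^{\lambda n\beta}$ whenever $\lambda\ge0$ and $\lambda t^2<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction on the tests, the tokens are independent given the history.
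A kept token is known.
Any other token has its Gaussian law conditioned to avoid the sets on which it was tested.
In particular, a test of token $j$ changes the conditional law of no other token.
Thus $\prod_{j\in J}M_j=\mE[\prod_{j\in J}\xi_j\mid\cF]$, which gives (a).

For $m\in\mR$ let
\[
f_m(z)=\max\{z^2-t^2,\ 2mz-m^2\}=z^2-\min\{t^2,(z-m)^2\}.
\]
Write $\mE_h$ for expectation given the current history, and give token $j$ the potential
\[
V_j=\begin{cases}\xi_j^2-t^2&\text{if $j$ has been kept},\\ \sup_m\mE_hf_m(\xi_j)&\text{otherwise}.\end{cases}
\]
The supremum may be taken over rational $m$, and $-t^2\le V_j\le\mE_h\xi_j^2$.
For each $u$, the probability $\mP(|\xi-m|>u)$ is smallest at $m=0$.
So initially $V_j=\mE f_0(\xi)=\beta$.

Consider a test $(j,C)$. Since ``no'' is a single outcome, the expected new value of $V_j$ is
\[
\mE_h\big[(\xi_j^2-t^2)\one\{Y_j\in C\}\big]+\sup_m\mE_h\big[f_m(\xi_j)\one\{Y_j\notin C\}\big]\le\sup_m\mE_hf_m(\xi_j)=V_j .
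\]
The other potentials do not change.
Therefore $\sum_jV_j$ is a supermartingale.
So is $\prod_j(1+\lambda V_j)$, whose factors are positive.

At the end, a token that was not kept has $V_j\ge M_j^2$, by taking $m=M_j$.
A kept token has $V_j=M_j^2-t^2$, and hence $1+\lambda V_j\ge(1-\lambda t^2)(1+\lambda M_j^2)$.
At most $k$ tokens are kept.
Thus $\mE\sum_jM_j^2\le n\beta+kt^2=\nu$ and $\mE\prod_j(1+\lambda M_j^2)\le(1-\lambda t^2)^{-k}(1+\lambda\beta)^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $U_j=\rho_jM_j/\sqrt\nu$, $U=\sum_jU_j$, and $Q=\sum_jU_j^2$.
Let $E=\{\cM(X)=y\}$ and $p=\mP(E)$.
Since $E\in\cF$, equation \eqref{eq:score} becomes
\begin{equation}
\label{eq:reduced}
\partial_vp_y(X)=\frac{\sqrt{\deff}}{\sigma}\,\mE[\one_EU].
\end{equation}

\emph{Part (i).}
Lemma \ref{lem:search}(a,b) gives $\mE U=0$ and $\mE U^2=\mE Q\le1$.
By Cauchy--Schwarz, $|\mE[\one_EU]|\le\sqrt{p(1-p)}$.
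Apply Proposition \ref{prop:slope} with $I(q)=\sqrt{q(1-q)}$.

\emph{Part (ii).}
Let $\xi\sim\cN(0,1)$ be independent of everything else, and put $\widetilde U=U+\sqrt{(1-Q)_+}\,\xi$.
We claim that $\widetilde U$ converges in law to $\cN(0,1)$ along any sequence of instances with $k\to\infty$.
The patches, their number, $\sigma$, the selector, $X$, and $v$ may all vary along the sequence.

By Jensen's inequality, $M_j^2\le t^2+\mE[\max_l(\xi_l^2-t^2)_+\mid\cF]$.
So \eqref{eq:facts} gives
\[
\mE\max_jU_j^2\le(t^2+\sqrt{8k})/\nu\to0 .
\]
As $\mE Q\le1$, it follows that $\sum_j|U_j|^3\le Q\max_j|U_j|\to0$ in probability.

Fix $\lambda\in\mR$ and let $T=\prod_j(1+\ii\lambda U_j)$.
Expanding the logarithm gives
\begin{equation}
\label{eq:T}
T=\exp\big(\ii\lambda U+\lambda^2Q/2+o_\mP(1)\big).
\end{equation}
Lemma \ref{lem:search}(a) gives $\mE T=1$.
Part (c) with parameter $\lambda^2/\nu$, together with $t^2/\nu\le1/k$, gives
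\[
\mE|T|^2\le(1-\lambda^2t^2/\nu)^{-k}e^{\lambda^2n\beta/\nu}\le e^{\lambda^2+\lambda^4/k}\qquad(k\ge2\lambda^2).
\]
By \eqref{eq:T} and Markov's inequality, $\limsup\mP(Q>1+\eta)\le e^{-\lambda^2\eta}$ for every $\eta>0$.
This holds for every $\lambda$, so $(Q-1)_+\to0$ in probability.
Therefore $T-\exp(\ii\lambda U+\lambda^2\min\{Q,1\}/2)$ tends to $0$ in probability.
It is bounded in $L^2$, so its mean tends to $0$ too.
We conclude that
\[
\mE e^{\ii\lambda\widetilde U}=e^{-\lambda^2/2}\,\mE\exp\big(\ii\lambda U+\lambda^2\min\{Q,1\}/2\big)\longrightarrow e^{-\lambda^2/2},
\]
which proves the claim.

Since $\mE\widetilde U^2\le2$, the convergence also holds in the $1$-Wasserstein distance.
Let $\delta_k$ be $1/k$ plus the supremum of this distance over all instances with parameter $k$.
The claim holds along every sequence, so $\delta_k\to0$.
With $c=\Phi^{-1}(1-p)$,
\[
\mE[\one_EU]=\mE[\one_E\widetilde U]\le cp+\mE(\widetilde U-c)_+\le cp+\mE(\xi-c)_++\delta_k=\varphi(\Phi^{-1}(p))+\delta_k .
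\]
Insert this in \eqref{eq:reduced} for both $v$ and $-v$, and apply Proposition \ref{prop:slope}.

\emph{Part (iii).}
See Appendix \ref{app:main}.
The extremal selector keeps the patches whose means are largest in absolute value, and thresholds their sum.
\end{proof}

{\bf Remarks.}
{\bf 1.} A \emph{read} of an array $(h_1,\dots,h_n)$ chooses a real score function $\phi$ and returns the pair $(j,h_j)$ that maximizes $\phi(j,h_j)$, with ties going to the smaller $j$.
This is one head of hard attention.
Parts (i) and (ii) cover every model that makes $k$ adaptive reads of the tokens.
If the scores take finitely many values, a read is a sequence of tests that goes through those values in decreasing order, and it keeps at most one new token.
In general, replace $\phi$ by $\lfloor N\arctan\phi\rfloor$.
For fixed tokens and seed, all reads are unchanged once $N$ is large.
So the class probabilities converge, and the Lipschitz bound on $\Psi\circ p_y$ passes to the limit.

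{\bf 2.} For a partition of the image, keeping $10\%$, $1\%$, or $0.1\%$ of the patches gives $\sqrt{d/\deff}\approx1.5$, $3.4$, or $8.9$.
Keeping all of them gives $\deff=d$.
At $\pp=1-\pn=0.99$, the explicit radius (i) is $0.59$ times the limit in (ii).
Both (i) and \eqref{eq:cohen} use the same Monte Carlo estimates, so one can report the larger.

{\bf 3.} For disjoint patches and $2\le p<\infty$, part (i) holds in $L_p$ with $\deff^{1/2-1/p}$ in place of $\sqrt{\deff}$.
Indeed, give each coordinate of $S_j$ the weight $\mE M_j^2\le1$.
These weights sum to at most $\deff$, so H\"older's inequality gives $\sum_j\|v_{S_j}\|_2^2\,\mE M_j^2\le\|v\|_p^2\,\deff^{1-2/p}$.

\section{Deep Attention for \texorpdfstring{$L_\infty$}{L-infinity} Certification}
\label{sec:deep}

A selector judges each patch using only that patch and the ones already kept.
We now let every patch gather context from the whole image first.

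\begin{definition}[Attention network]
A \emph{$(D,H,k)$-network} starts from the states $h_j^0=Y_j$.
In layer $\ell=1,\dots,D$, each position $i$ makes $H$ reads of the array $h^{\ell-1}$.
Its score functions may depend on $i$, $h_i^{\ell-1}$, the seed, and the answers to its earlier reads.
Its new state $h_i^\ell$ is any function of the same data.
Finally a decoder makes $k$ adaptive reads of $h^D$, and outputs any function of the answers and the seed.
\end{definition}

States may have any dimension and precision.
The definition covers multi-head hard attention, top-$H$ attention, max-pooling, and attention sampled from a softmax (put Gumbel noise in the seed).
Residual connections, normalization within a token, and arbitrary token-wise networks are also allowed.

\begin{theorem}[RS for attention networks]
\label{thm:deep}
Let $D,H,k\ge1$, and set
\[
w=H+1+\lceil\log_2(4Dn^2)\rceil,\qquad K=11\,(10w+1)^D\sqrt{2k\ln(2n)} .
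\]
Every $(D,H,k)$-network is certified at radius $\dfrac{\sigma\,(\pp-\pn)}{2K\sqrt s}$.
\end{theorem}

The proof uses a switching lemma for adaptive sequences of reads.
A \emph{list} of width $w$ on signs $\varepsilon\in\{\pm1\}^n$ is a finite sequence of terms, at least one of which is satisfied by every $\varepsilon$.
Each term is a conjunction of literals on at most $w$ distinct variables.
The value of the list is the index of its first satisfied term.
A \emph{program} of length $L$ evaluates $L$ lists, each chosen from the values of the earlier ones.

Suppose that the signs outside a set $J$ of \emph{live} variables are known.
The \emph{canonical evaluation} of a program proceeds in stages.
A stage takes the first term of the current list that the known signs do not falsify, and queries all of its unknown signs.
If the term is satisfied, it gives the value of the list and we move to the next list.
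Otherwise we start another stage on the same list.

\begin{lemma}[Switching for programs]
\label{lem:switch}
Let $\varepsilon$ be uniform, and let each variable be live independently with probability $1/(10w+1)$.
The number $N$ of queries in the canonical evaluation of a program of length $L$ and width $w$ satisfies $\mE\,2^N\le2^L$.
\end{lemma}
\begin{proof}
Describe each stage by a pair $F\subseteq P\subseteq[w]$.
Here $P$ holds the positions queried within the term, and $F$ holds those whose literal turned out false.
A stage finishes its list exactly when $F=\emptyset$.
Call the sequence of pairs the \emph{record}.
It determines $N=\sum|P|$.

Given $(J,\varepsilon)$, obtain $J'$ by deleting the queried variables from $J$.
Obtain $\varepsilon'$ by flipping the variables in the positions $F$ of every stage.
We claim that $(J',\varepsilon')$ and the record determine $(J,\varepsilon)$.
Suppose that we have decoded the earlier stages and undone their flips, so that we know the current list.
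The term of the next stage is then the first term of that list that the present assignment satisfies.
Indeed, the terms before it are falsified by signs that were known before this stage, and those signs have their true values.
The term itself is satisfied because of the flips of this stage.
The pair $(P,F)$ now identifies the variables queried and flipped, and tells us whether the list is finished.
The claim follows by induction.

The probability of $(J,\varepsilon)$ is $(10w)^{-N}$ times that of $(J',\varepsilon')$.
By the claim, each record therefore has probability at most $(10w)^{-N}$.
So $\mE\,2^N$ is at most the sum of $\theta^N$ over all records, where $\theta=1/(5w)$.
With weights $\theta^{|P|}$, the pairs with $F=\emptyset$ have total weight $(1+\theta)^w\le e^{1/5}$.
The other pairs have total weight $(1+2\theta)^w-(1+\theta)^w\le e^{2/5}/5$.
Each list consists of some stages of the second kind followed by one of the first kind. Hence
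\[
\mE\,2^N\le\Big(\frac{e^{1/5}}{1-e^{2/5}/5}\Big)^L\le2^L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
\emph{Reduction to signs.}
Write $Z_j=\varepsilon_jZ'_j$, with independent uniform signs $\varepsilon_j$ and standard Gaussians $Z'_j$.
Then $\xi_j=\varepsilon_j\xi'_j$, and $\mE\max_j|\xi'_j|\le\sqrt{2\ln(2n)}$.
Condition on $Z'$ and the seed, so that $u=\one\{\cM(X)=y\}-\frac12$ is a function of $\varepsilon$.
Let $\pi=1/(11(10w+1)^D)$. We will show that
\begin{equation}
\label{eq:levelone}
\Big|\mE\Big[u\sum_jb_j\varepsilon_j\Big]\Big|\le\sqrt k/\pi\qquad\text{for all }b\in[-1,1]^n.
\end{equation}
With \eqref{eq:score} this gives $|\partial_vp_y|\le K\sqrt s/\sigma$, and Proposition \ref{prop:slope} with $I=1$ completes the proof.

\emph{Simplifying the layers.}
Independently of $\varepsilon$, draw sets $[n]=J_0\supseteq J_1\supseteq\dots\supseteq J_{D+1}$.
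Each element survives independently, with probability $1/11$ in the first step and $1/(10w+1)$ in each later step.
Let $\cG_\ell$ be generated by $J_0,\dots,J_\ell$ and the signs outside $J_\ell$.
Given $\cG_\ell$, the signs in $J_\ell$ are uniform.

We build decision trees $T_i^\ell$ that are determined by $\cG_\ell$, query only signs in $J_\ell$, have depth at most $w$, and have leaves labelled by states.
Write $\widetilde h_i^\ell$ for the output of $T_i^\ell$ on $\varepsilon$.
The tree $T_i^0$ queries $\varepsilon_i$ and outputs $Y_i$.

Given the trees of level $\ell<D$, run position $i$ of layer $\ell+1$ on the array $\widetilde h^\ell$.
This is a program of length $H+1$ on $J_\ell$, of width $1$ if $\ell=0$ and width $w$ otherwise.
Its first list consists of the root-to-leaf paths of $T_i^\ell$, and determines $\widetilde h_i^\ell$.
For each read, we list the paths of all the trees $T_j^\ell$ in decreasing order of the score of their leaf, with ties ordered by $j$.
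The first satisfied path gives the answer to the read.

The canonical evaluation of this program with live set $J_{\ell+1}$ is a decision tree determined by $\cG_{\ell+1}$.
Let $T_i^{\ell+1}$ be this tree cut at depth $w$, with an arbitrary state at each cut leaf.
By Lemma \ref{lem:switch}, $\varepsilon$ reaches a cut leaf with probability at most $2^{H+1-w}\le1/(4Dn^2)$.
A union bound over positions and layers gives $\mP(\widetilde h^D\ne h^D)\le1/(4n)$.

\emph{The decoder.}
Define $\widetilde u\in\{\pm\frac12\}$ as we defined $u$, but with the decoder run on $\widetilde h^D$.
This is a program of length $k$ and width $w$.
By Lemma \ref{lem:switch} and Jensen's inequality, its canonical evaluation with live set $J=J_{D+1}$ makes at most $k$ queries on average.

Let $B=\sum_{j\in J}b_j\varepsilon_j$.
Given $\cG_{D+1}$ and the answers to these queries, $\widetilde u$ is known and the other live signs are uniform.
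So in $\mE[\widetilde uB]$ we may restrict $B$ to the queried signs.
That restricted sum is a stopped martingale with second moment at most $k$.
Thus $|\mE[\widetilde uB]|\le\sqrt k/2$.
Cauchy--Schwarz also gives $|\mE[(u-\widetilde u)B]|\le\sqrt{1/(4n)}\,\sqrt n=1/2$.
Finally, $J$ is independent of $\varepsilon$ and contains each index with probability $\pi$.
Hence $\mE[uB]=\pi\,\mE[u\sum_jb_j\varepsilon_j]$, which proves \eqref{eq:levelone}.
\end{proof}

For fixed $D$ and $H\le\log n$, we have $K=O(\sqrt k\log^{D+1/2}n)$.
Neither exponent can be improved.

\begin{proposition}[Each layer costs a logarithm]
\label{prop:depth}
There is an absolute constant $c_0>0$ with the following property.
Fix $D\ge1$ and take disjoint patches of size $s$.
For all large $n$ and all $k\le\sqrt n$, some binary $(D,1,k)$-network has $p_{y_+}(0)\ge\frac12+c_0$, and its smoothed prediction changes within distance $C_D\,\sigma/(\sqrt{sk}\,\log^{D+1/2}n)$ of $0$.
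Here $C_D$ depends only on $D$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:depth}.
\end{proof}

\begin{corollary}[From robustness to certified robustness]
\label{cor:true}
Let the patches partition the image.
Suppose that a deterministic $(D,H,k)$-network is constant on the $L_\infty$ ball of radius $\gamma$ around $X$.
Then RS with $\sigma=\gamma/\sqrt{2\ln(100d)}$ predicts the same label, and certifies it at radius $0.49\,\gamma/(K\sqrt{2s\ln(100d)})$.
For fixed $D$ and polylogarithmic $s$, $H$, and $k$, this is $\gamma/\mathrm{polylog}(d)$.
\end{corollary}
\begin{proof}
The noise leaves the ball with probability at most $de^{-\gamma^2/(2\sigma^2)}=0.01$.
Apply Theorem \ref{thm:deep} with $\pp=0.99$ and $\pn=0.01$.
\end{proof}

\section{Distractor Benchmark: Selection versus Adaptive Noise}
\label{sec:benchmark}

\citet{ars} test adaptivity by placing a small image at a random position on a large background.
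We study an idealized form of that benchmark.
Split the image into $n$ disjoint patches of size $s$, and let $u_j\in\{0,1\}^d$ be the indicator of $S_j$.
The input is uniform over the $2n$ images $\pm\gamma u_j$, and the label is the sign.

We compare selection with a class much larger than Gaussian masking.
An \emph{additive scheme} takes any fixed number of steps.
At step $i$ it uses its seed and earlier outputs to choose a matrix $A_i$ and a probability density $\mu_i$.
It then releases $A_iX+z_i$ with fresh noise $z_i\sim\mu_i$.
The scheme has \emph{scale} $R$ if, for every $r$, its transcript (including the seed) is $G_{r/R}$-DP for inputs at $L_\infty$ distance at most $r$.
Any binary classifier of the transcript then receives the certificate $R\,\Phi^{-1}(\pp)$.
Two-step ARS with total noise level $\sigma$ has scale $\sigma/\sqrt d$.

\begin{theorem}[Adaptive noise pays for the background]
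\label{thm:separation}
On this task:
\begin{enumerate}
\item[(i)] For a suitable $\sigma$, a $1$-selector classifies every input correctly with $\pp=0.99$, and is certified at radius $\gamma/(3\ln(100n))$.
\item[(ii)] Suppose that an additive scheme, of any scale, has certified accuracy at least $3/4$ at radius $r$, using bounds $\pp\le\Phi(B)$ with $B\ge1$.
Then $r\le18B\gamma/\sqrt n$.
\end{enumerate}
\end{theorem}

The bound on $\pp$ reflects Monte Carlo estimation.
With $10^5$ samples and failure probability at most $0.05$, one can take $B=4.1$.

\begin{proof}
For (i), let $\tau=\sqrt{2\ln(100n)}$, $\sigma=\gamma\sqrt s/(2\tau)$, and $\zeta_j=\langle Y_j,\one\rangle/(\sigma\sqrt s)$.
Keep the first token with $|\zeta_j|>\tau$ and output its sign (any label if there is none).
The mean of $\zeta_j$ is $\pm2\tau$ on the planted patch and $0$ elsewhere.
With probability at least $0.99$, every $\zeta_j$ is less than $\tau$ away from its mean, and the output is correct.
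Theorem \ref{thm:main}(i) gives a radius of at least $1.37\sigma/\sqrt{2s\ln(en)}\ge\gamma/(3\ln(100n))$.
For (ii), see Appendix \ref{app:separation}.
\end{proof}

\section{Discussion}

{\bf Limitations:}
Our results are theoretical, and we have not measured the accuracy of selectors on natural images.
Theorem \ref{thm:main}(i) can be used as stated, but we give no rate for $\delta_k$ in part (ii).
The constants in Theorem \ref{thm:deep} are too large to improve on \eqref{eq:cohen} at current image sizes.
We do not know the optimal dependence on $H$ when $H\gg\log n$.
Exact softmax averaging and unrestricted mask networks are not covered.
They cannot be, since they can compute the sign of the mean pixel, for which \eqref{eq:cohen} is tight.

{\bf Implications:}
A certified model should score its patches separately, or with context from those it has already kept, and use its unrestricted capacity after selection.
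It can then rescore the same noisy image as often as it likes, because the worst-case radius depends only on how many patches it keeps.
Enlarging the search to overlapping crops and many positions has only a logarithmic cost.

In summary, the $d^{-1/2}$ law for RS comes from models that aggregate weak evidence over the whole input.
For models that select their evidence, the size of that evidence sets the certificate up to logarithmic factors.

\appendix
\section{Proofs}

In the first two proofs, $\zeta_j=\langle Y_j,\one\rangle/(\sigma\sqrt s)$.
At the input $X_\eta=(\sigma\eta/\sqrt s)\one$, these variables are independent with law $\cN(\eta,1)$.

\subsection{Optimality of the Effective Dimension}
\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Consider any sequence with $n\ge k\to\infty$.
Let $k'=k-k^{2/3}$, and define $t'$ and $\nu'$ from $k'$ as in \eqref{eq:deff}.
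The quantity $\nu$ increases with $k$ and $\nu/k$ decreases, so $k'/k\le\nu'/\nu\le1$.
Set
\[
W=\frac1{\sqrt{\nu'}}\sum_j\zeta_j\one\{|\zeta_j|>t'\}.
\]
Let $\chi$ have the law of $\xi\sqrt{k'/\nu'}$ given $|\xi|>t'$.
It is symmetric with variance $1$.
By \eqref{eq:overshoot} and \eqref{eq:facts}, $\mP(\chi^2>1+u)\le e^{-u/2}$.
Hence $\mE e^{z\chi}=1+z^2/2+O(|z|^4)$ for complex $|z|\le1$, with an absolute constant.

Fix $a\ge0$, take $\eta=a/\sqrt\nu$, and put $a'=a\sqrt{\nu'/\nu}$, which tends to $a$.
The density of $\cN(\eta,1)$ relative to $\cN(0,1)$ is $e^{\eta\xi-\eta^2/2}$.
So at the input $X_\eta$,
\begin{align*}
\mE e^{\ii\lambda W}
&=\Big(1+\frac{k'}n\,e^{-\eta^2/2}\,\mE\big[e^{(a'+\ii\lambda)\chi/\sqrt{k'}}-e^{a'\chi/\sqrt{k'}}\big]\Big)^n\\
&=\Big(1+\frac{\ii\lambda a-\lambda^2/2+o(1)}n\Big)^n .
\end{align*}
Thus $W$ converges in law to $\cN(a,1)$.
The number of indices with $|\zeta_j|>t'$ is binomial, with mean $k'e^{-\eta^2/2}\mE e^{a'\chi/\sqrt{k'}}=k'+O(1)$.
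By Chebyshev's inequality it is at most $k$ with probability tending to $1$.
A selector that tests $|\zeta_j|>t'$ for each $j$, and stops after keeping $k$ tokens, therefore computes $W$ with probability tending to $1$.

Choose $c$ with $\Phi^{-1}(p)<c<b$, and output $y_+$ when the computed value is at most $c$.
For $a=0$, the probability of $y_+$ tends to $\Phi(c)>p$.
For $a=b$, it tends to $\Phi(c-b)<\frac12$, and $\|X_\eta\|_\infty=b\sigma/\sqrt{\deff}$.
\end{proof}

\subsection{Optimality of the Dependence on Depth}
\label{app:depth}

The construction uses amplification by read-once formulas, as in \citet{wimmer} and \citet{amano}.
A Gaussian tail event at the leaves supplies the extra half power of $\log n$.

\begin{proof}[Proof of Proposition \ref{prop:depth}]
Let $m=\lfloor(n/k)^{1/(D+1)}\rfloor$, so that $\ln m=\Omega_D(\ln n)$.
Let $q\in(0,1)$ solve $q=(1-q)^m$.
Then $q<m^{-1/2}$, since otherwise $(1-q)^m\le e^{-\sqrt m}<q$.
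For large $n$ we have $\ln(1/q)=-m\ln(1-q)\le2mq$, and so $mq\ge\frac14\ln m$.
Put $a=mq/e$ and $z=\Phi^{-1}(1-q)$.
Then $a=\Omega(\ln m)$ and $z=\Omega(\sqrt{\ln m})$.
We take $n$ large enough that $a\ge1$, $z\ge2$, and $eq\le\frac12$.

The bits of level $0$ are $\one\{\zeta_j>z\}$.
For $1\le\ell\le D$, a bit of level $\ell$ is the NOR of $m$ bits of level $\ell-1$, and different bits use disjoint groups.
The decoder computes $k$ further NORs, on disjoint groups of $m'=\lceil1/q\rceil\le m$ bits of level $D$.
This uses at most $km^{D+1}\le n$ tokens.
One read computes a NOR: score each member of the group by its bit, and score every other position by $-1$.
So this is a $(D,1,k)$-network.

At the input $X_\eta$, write $qe^{x_\ell}$ for the probability that a bit of level $\ell$ equals $1$.
Then $x_{\ell+1}=F(x_\ell)$, where $F(x)=m\ln(1-qe^x)-\ln q$.
The function $F$ is decreasing, with $F(0)=0$ and $|F'|\ge a$ on $[-1,1]$.
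If $\eta=0$, all the $x_\ell$ vanish.
Now take
\[
\eta=\frac{2}{z\,a^D\sqrt k}\le\frac z2 .
\]
The inequality $\varphi(x)\ge x(1-\Phi(x))$ gives $x_0\ge z\eta/2=a^{-D}/\sqrt k$.
By induction, $|x_\ell|\ge a^{\ell-D}/\sqrt k$ for all $\ell\le D$, because these lower bounds never exceed $1$.

The decoder's $k$ bits are independent Bernoulli variables with parameter $\psi(x_D)$, where $\psi(x)=(1-qe^x)^{m'}$.
This function is decreasing, and on $[-1,1]$ it satisfies $|\psi'|\ge e^{-1}(1-eq)^{1/q}\ge c$, where $c=e^{-1-2e}$.
So the parameters at $0$ and at $X_\eta$ differ by at least $c/\sqrt k$.
The Hellinger affinity of the two Bernoulli laws is then at most $\sqrt{1-c^2/k}$.
Their $k$-fold products are therefore at total variation distance at least $c_1=1-e^{-c^2/2}$.

Choose an event $E$ of the $k$ bits whose probability at $0$ exceeds its probability at $X_\eta$ by at least $c_1$.
Let $\bar p$ be the average of these two probabilities.
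Using the seed, output $y_+$ with probability $\frac12+\frac12(\one_E-\bar p)$.
Then $p_{y_+}(0)\ge\frac12+\frac{c_1}4$ and $p_{y_+}(X_\eta)\le\frac12-\frac{c_1}4$.
The distance $\|X_\eta\|_\infty=\sigma\eta/\sqrt s$ satisfies the stated bound.
\end{proof}

\subsection{The Limit of Additive Schemes}
\label{app:separation}

The averaging over signs below follows the one-step arguments of \citet{blum} and \citet{yang}.
Chain rules for the Hellinger distance such as \eqref{eq:hellinger} are known \citep{jayram}, and we include a proof.

\begin{proof}[Proof of Theorem \ref{thm:separation}(ii)]
Let $P_v$ be the law of the transcript at input $v$, and define
\[
h_i(v)^2=\int\Big(\sqrt{\mu_i(z)}-\sqrt{\mu_i(z-A_iv)}\Big)^2dz,\qquad
\Delta(v)=\mE_{P_0}\sum_ih_i(v)^2 .
\]

\emph{The budget is shared among the patches.}
A $G_\mu$-DP pair is a post-processing of $\cN(0,1)$ and $\cN(\mu,1)$, so its KL divergence is at most $\mu^2/2$ \citep{dong}.
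The KL divergence of step $i$ is at least $h_i(v)^2$.
The chain rule therefore gives $\Delta(v)\le\|v\|_\infty^2/(2R^2)$.

By Plancherel's theorem, $\Delta(v)=\int2(1-\cos\langle\omega,v\rangle)\,d\Lambda(\omega)$ for a finite measure $\Lambda$ on $\mR^d$.
To obtain $\Lambda$, push the normalized density $|\widehat{\sqrt{\mu_i}}|^2$ forward by $A_i^\top$, sum over $i$, and average under $P_0$.
Apply Fatou's lemma to $\Delta(\theta v)/\theta^2$ as $\theta\to0$.
This gives $\int\langle\omega,v\rangle^2d\Lambda\le\|v\|_\infty^2/(2R^2)$.
Average over $v=\sum_j\pm u_j$ with independent signs, and use $2(1-\cos x)\le x^2$.
For either choice of sign, we obtain
\begin{equation}
\label{eq:budget}
\sum_j\Delta(\pm\gamma u_j)\le\gamma^2\sum_j\int\langle\omega,u_j\rangle^2d\Lambda\le\frac{\gamma^2}{2R^2}.
\end{equation}

\emph{A patch with little budget is not detected.}
We show that
\begin{equation}
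\label{eq:hellinger}
\TV(P_0,P_v)\le3\sqrt{2\Delta(v)} .
\end{equation}
Work under $P_0$, and let $L_i=\prod_{l\le i}\sqrt{\mu_l(z_l-A_lv)/\mu_l(z_l)}$.
Then $L_i^2$ is a supermartingale, and the conditional mean of $L_i$ given the past is $L_{i-1}(1-h_i(v)^2/2)$.
Let $\tau$ be the first step with $L_i\ge2$, or the last step if there is none. Then
\[
1-\mE L_\tau=\mE\sum_{i\le\tau}L_{i-1}h_i(v)^2/2\le\Delta(v).
\]
Since $\mE L_\tau^2\le1$, we get $\mE(1-L_\tau)^2\le2\Delta(v)$.
Writing $L$ for the final value of the process,
\[
\TV(P_0,P_v)=\mE(1-L^2)_+\le\mP(L_\tau\ge2)+2\,\mE|1-L_\tau|\le2\Delta(v)+2\sqrt{2\Delta(v)} .
\]
This gives \eqref{eq:hellinger} when $2\Delta(v)\le1$, and otherwise \eqref{eq:hellinger} is trivial.

\emph{Conclusion.}
By \eqref{eq:budget}, \eqref{eq:hellinger}, and Cauchy--Schwarz,
\[
\frac1n\sum_j\TV(P_{\gamma u_j},P_{-\gamma u_j})\le\frac{6\gamma}{R\sqrt n}.
\]
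If the certified accuracy at radius $r$ is at least $3/4$, then for at least half of the indices $j$, both $\gamma u_j$ and $-\gamma u_j$ are correct and certified.
Each of these inputs has $\Phi(r/R)\le\pp\le\Phi(B)$.
For such $j$, the concavity of $\Phi$ on $[0,B]$ gives
\[
\TV(P_{\gamma u_j},P_{-\gamma u_j})\ge2\Phi(r/R)-1\ge\frac{r}{RB}\big(2\Phi(B)-1\big)\ge\frac{2r}{3RB}.
\]
Hence $r/(3RB)\le6\gamma/(R\sqrt n)$, that is, $r\le18B\gamma/\sqrt n$.
\end{proof}

\end{document}
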